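# Ghost Locks of Optimal Width in Separation Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ghost lock lets threads share an invariant in a proof without synchronizing at run time. The refinement methodology of Bílý, Matheja, and Müller offers one such lock to all threads. This leaves open whether the methodology is complete, and how much global sharing a proof really needs.

We answer both questions for race-free programs with a fixed set of threads and locks, nondeterministic assignment, and no dynamic allocation. The logic is concurrent separation logic with fractional permissions, expressive assertions, and ghost state without prophecy. For refinement, we assume a computable forward simulation into a model whose steps absorb silent steps. The *width* of a proof is the largest number of threads that open the same ghost lock. We prove relative completeness and determine, for every lock architecture, the least width that suffices for all correct programs. If the locks are the edges of a simple graph that has a cycle, this width is the treewidth plus one, or the number of printing threads if that is larger. If ghost locks cannot be opened together, the size of the largest 2-connected component takes the place of treewidth plus one.

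## 1 Introduction

Concurrent separation logic (CSL) [14] divides the heap among threads and locks, so that a proof follows the synchronization structure of the program. Modern proofs often depart from this structure. They use invariants that belong to no real lock and can be opened around any atomic step [11]. Bílý, Matheja, and Müller [2] build a refinement methodology on such a *ghost lock*. It protects the state of an abstract model, and each release is checked against the model's transition relation. Later verifiers for Rust use the same design [3, 17].

The promise of this methodology is that it restricts neither the structure of the program nor that of the proof. The evidence in [2] is a soundness theorem and a set of case studies, so two questions remain. First, can every correct program be verified? Second, can it be verified *locally*? An invariant that all threads open may describe the whole system, and every thread must then be checked against it. One would prefer many invariants, each shared by a few threads. We know of no result that says how few can suffice.

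We give an exact answer. Let the width of a proof be the largest number of threads that open one ghost lock. For race-free programs with fixed threads and locks and no allocation, and for refinements that have a computable forward simulation (Def. 1), the optimal width is determined by the *treewidth* of the architecture and the number of printing threads. For example, in the absence of output:

1. Every correct program on a ring of $n\ge3$ threads has a proof of width 3, however it moves ownership around the ring.
2. If only one ghost lock may be open at a time, some programs on that ring need width $n$.
3. Some programs with two threads per lock and three locks per thread need width $\Omega(n)$, however much ghost state is added.

*Approach.* We treat knowledge and ownership separately. Knowledge about the past can be copied, so it can travel with any synchronization. The permission to write a cell cannot be copied. It must be within reach of every group of threads that might access the cell next. In a race-free program, two groups that can each bring about a write must overlap or share a lock, so these groups form a *bramble*. A tree decomposition tells us how to keep the permission within their reach. Conversely, every bramble arises from a mutual exclusion protocol. The duality theorem of Seymour and Thomas [18] makes the two bounds meet.

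*Contributions.*

- We construct a proof for every valid task from any suitable tree of ghost locks (Secs. 4.2–4.4). In particular, the logic of [2] is relatively complete for these tasks, given expressive assertions and ghost allocation.
- We prove matching lower bounds for every architecture, with and without nested ghost locks (Sec. 4.5).
- We determine exactly which threads need access to the single ghost lock of [2] (Sec. 4.6).

## 2 Overview

Consider three threads and three locks in a ring. Lock $L_i$ protects a cell $c_i$ that initially holds one vote. With indices modulo 3, thread $i$ runs

```
with L[i]   { a := [c[i]];   [c[i]] := 0 };
with L[i+1] { b := [c[i+1]]; [c[i+1]] := 0 };
if a + b = 2 { [x] := 1 }
```

At most one thread collects two votes, so the program is race-free.

*Placing the Permission.* Who owns $x$ initially? Each thread can win by running alone, and it then needs the full permission. No share can belong to a thread, since another thread may win. No share can belong to a lock, since the thread opposite that lock may win. For the same reason, no share can belong to a ghost lock that only two threads open.

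A ghost lock shared by all three threads is enough. Let each vote carry one third of a ghost cell $z$, and give the ghost lock the invariant $x\mapsto\_\ \lor\ z\overset{2/3}{\mapsto}\_$. The winner owns two thirds of $z$, which excludes the second disjunct, and trades them for $x$. This is the escrow pattern [21].

*Larger Architectures.* On a long ring, we triangulate the ring and create one ghost lock per triangle. The triangles form a tree, to which we attach the threads and locks. A permission rests at a node as long as no branch at that node can come to need it unaided. When an event changes this, the responsible thread moves the permission. We will see that it never has to move it beyond the nodes that it has open.

## 3 Preliminaries: Concurrent Separation Logic

### 3.1 Architectures

An *architecture* consists of a set $V$ of $n\ge1$ threads, a finite set of real locks, a set $O\subseteq V$ of threads that may print, and a bipartite *lock graph*. The graph has an edge between $t$ and $L$ if $t$ may acquire $L$.

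A *cyclic block* is a maximal 2-connected subgraph $Z$ of the lock graph. Every edge either is a bridge or lies in exactly one cyclic block. Let $V_Z$ be the set of threads in $Z$. Let $H_Z$ be the graph on $V_Z$ that joins two threads if they share a lock of $Z$.

A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Every clique lies in a bag [6]. The *treewidth* $\mathrm{tw}$ is the least possible size of the largest bag, minus one. A *bramble* is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge.

**Fact 1 (Seymour and Thomas [18]).** Every graph $H$ has a bramble such that any vertex set meeting all its members has at least $\mathrm{tw}(H)+1$ elements.

### 3.2 Programming Language and Operational Semantics

A program is a parallel composition $C_1\parallel\dots\parallel C_n$ that respects the architecture, where

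$$
\begin{aligned}
C ::={}& \texttt{skip}\mid y:=E\mid y:=*\mid y:=[E]\mid [E]:=E\mid \texttt{print}(E)\mid C;C\\
\mid{}& \texttt{if}\ E\ \{C\}\ \texttt{else}\ \{C\}\mid \texttt{while}\ E\ \{C\}\mid \texttt{with}\ L\ \texttt{when}\ E\ \{C\}.
\end{aligned}
$$

Compared with [2], we fix the threads and locks, omit allocation and disposal, and add nondeterministic assignment. Values form a countable set that includes integers, tuples, and sequences. Each variable belongs to one thread, and expressions are total computable functions of that thread's variables. In a read, $y$ does not occur in $E$. Critical regions of different locks may be nested. Any thread may access any address, whether or not it holds a lock.

We view a thread as its control-flow graph. The edges are basic statements, test outcomes, acquisitions, and releases. An *event* is an edge, together with the chosen value in the case of $y:=*$. An *initial state* $\iota$ consists of variable values and a finite heap. Initially, all locks are free and the output is empty. We write $\mathit{Ex}(\iota)$ for the set of finite event sequences that can be executed from $\iota$. Each such *execution* $u$ determines a state, including an output $\mathit{out}(u)$.

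A state is *erroneous* if a thread is about to access an address outside the heap, or if two threads are about to access the same address and at least one of them writes.

### 3.3 Assertions and Proof System

Assertions describe heaps with rational permissions in $(0,1]$ [4]. Heaps are added by $\oplus$, which requires equal values on shared addresses. As usual for relative completeness, all valid entailments are available and assertions are expressive. They include first-order arithmetic, quantification over permissions, and iterated separating conjunction over definable finite sets. They also include an assertion $\mathit{ghost}$, which says that the heap has only ghost addresses. Our lower bounds hold for arbitrary semantic assertions.

We use the CSL rules of [2, 22], with the axiom $\{\forall y.R\}\ y:=*\ \{R\}$. Variables that occur free in lock invariants are never assigned. A variable eliminated by rule (Ex) is not free in the command, the postcondition, or the lock environment $\Gamma$. The rules for locks are

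$$
\frac{\Gamma,L{:}I\vdash\{R\}\,C\,\{R'\}}{\Gamma\vdash\{I*R\}\,\texttt{lock}\ L\ \{C\}\,\{I*R'\}}
\qquad
\frac{\Gamma\vdash\{(R*I)\land E\}\,C\,\{R'*I\}}{\Gamma,L{:}I\vdash\{R\}\,\texttt{with}\ L\ \texttt{when}\ E\ \{C\}\,\{R'\}}
$$

We need the following consequence of soundness. Fix a set $J_L$ of heaps for each lock $L$. Every triple $(C,s,h)$ of a command, a stack, and a heap is *0-safe*. It is *$(m+1)$-safe* if two conditions hold.

- $C$ does not abort in one step from any full-permission heap $h\oplus h_F$.
- Suppose $C$ steps from a full-permission heap $h\oplus h_S\oplus h_F$ to $(C',s',h')$, where $h_S\in J_L$ if the step acquires $L$, and $h_S$ is empty otherwise. Then $h'=h''\oplus h_S'\oplus h_F$ for some $m$-safe $(C',s',h'')$, where $h'_S\in J_L$ if the step releases $L$, and $h'_S$ is empty otherwise.

**Fact 2 (Vafeiadis [22]).** If $\Gamma\vdash\{R\}\,C\,\{R'\}$ and $s,h\models R$, then $(C,s,h)$ is $m$-safe for all $m$, where $J_L=\{h'\mid s,h'\models\Gamma(L)\}$.

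The axiom for $y:=*$ does not involve the heap and is treated like ordinary assignment.

## 4 Methodology and Formalization

### 4.1 Tasks, Proofs, and Width

As in [2], an abstract model is given by first-order formulas $\mathit{Init}$ and $\mathit{Next}$ over finitely many variables, one of which is the output `stdOut`. The relation $\mathit{Next}$ is reflexive. A step is *silent* if it leaves `stdOut` unchanged. We consider *saturated* models, in which a silent step followed by any step is again a step. Saturating a model does not change its traces up to stuttering.

**Definition 1 (Valid Task).** A *task* consists of a program, a saturated model, and arithmetical sets $P$ and $Q$ of states (variable values and heaps). It is *valid* if there is a total computable function $F$ such that, for all $\iota\in P$:

1. no execution from $\iota$ reaches an erroneous state;
2. every execution from $\iota$ in which all threads terminate ends in $Q$;
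3. $F(\iota,\varepsilon)$ satisfies $\mathit{Init}$, the output in the abstract state $F(\iota,u)$ is $\mathit{out}(u)$, and $\mathit{Next}(F(\iota,u),F(\iota,ue))$ holds, for all executions $u$ and $ue$. △

Thus $F$ is a refinement mapping that may use the entire history [1]. If `stdOut` is the model's only variable, saturation is automatic and condition 3 is just trace inclusion.

An *annotation* adds ghost variables and ghost cells, whose initial values are computed from $\iota$. The model's variables are among these cells. The annotation also inserts loop-free ghost code. This code may allocate ghost cells, and it writes only ghost variables and ghost cells other than `stdOut`. Ghost addresses form a separate sort that program code cannot use.

Finally, an annotation adds finitely many ghost locks. A *ghost block* opens one ghost lock around ghost code, blocks for other ghost locks, and in total at most one basic statement of the program. *Auxiliary* ghost locks are verified by the two rules above, with $E=\texttt{true}$. The *model lock* $\mathcal G$ is treated as in [2]:

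- Its invariant owns a share of every model cell.
- It is declared by `Init`, which also checks that the model cells satisfy $\mathit{Init}$.
- It is opened by `Next`, which also checks $\mathit{Next}$ between the values of the model cells at entry and at exit.
- Every `print` occurs in a `Next` block.

**Definition 2 (Proof, Width).** A *proof* of a task is an annotation together with a derivation of
$$\emptyset\vdash\{P^{g}\}\ \texttt{Init}\ \{\texttt{lock}\ \dots\ \{C_1^{g}\parallel\dots\parallel C_n^{g}\}\}\ \{Q*\mathit{ghost}\}.$$
Here the $C_t^g$ are the annotated threads, and $P^g$ is $P$ extended by the initial ghost state. Both $P^g$ and $Q$ carry full permissions. The *width* of the proof is the largest number of threads that contain blocks for the same ghost lock. The proof is *flat* if ghost blocks are never nested. △

**Theorem 1 (Optimal Width).** Fix an architecture, and let $Z$ range over its cyclic blocks. A maximum over no blocks is 0.

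(a) The least $k$ such that every valid task has a proof of width at most $k$ is
$$\max\bigl(|O|,\ \max_Z(\mathrm{tw}(H_Z)+1)\bigr).$$

(b) The least $k$ such that every valid task has a flat proof of width at most $k$ is
$$\max\bigl(|O|,\ \max_Z|V_Z|\bigr).$$

Both lower bounds hold already for loop-free programs with one initial state and no nested critical regions.

### 4.2 Layouts and Views

**Definition 3 (Layout).** A *layout* is a finite tree $T$. Its nodes are the threads, the real locks, some auxiliary ghost locks, and a leaf $o_t$ attached to each $t\in O$. Whenever $t$ may acquire $L$, all inner nodes of the path from $t$ to $L$ must be ghost locks. △

**Theorem 2 (Completeness).** For every layout, every valid task has a proof with only the following ghost blocks. When $t$ acquires or releases $L$, it opens the ghost locks on the path from $t$ to $L$. When $t$ prints, it opens $\mathcal G$ alone.

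For the proof, fix a layout, a valid task, and $\iota\in P$, and write $\mathit{Ex}=\mathit{Ex}(\iota)$. The *domain* $\mathrm{dom}(e)$ of an event $e$ of thread $t$ is

- the path from $t$ to $L$, including its ends, if $e$ acquires or releases $L$;
- $\{t,o_t\}$ if $e$ prints;
- $\{t\}$ otherwise.

Every domain is connected in $T$. An event *involves* the nodes in its domain. Two sequences are *independent* if no node is involved in both. Let $\sim$ be the equivalence generated by swapping adjacent independent events.

**Lemma 1 (Commutation).** $\mathit{Ex}$ is closed under prefixes and under $\sim$. Equivalent executions reach the same state, apart from the output. If $uv,uw\in\mathit{Ex}$ and $v,w$ are independent, then $uvw\in\mathit{Ex}$.

The *causal order* of a sequence is generated by placing each event occurrence below all later ones whose domains meet its own. Two sequences are equivalent exactly if their labelled causal orders are isomorphic. Moreover, any downward closed set of occurrences can be moved to the front [5].

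The *stamp* of an occurrence is the subsequence of all occurrences at or below it, replaced by a computable canonical representative of its $\sim$-class. Let $\log_b(u)$ list the stamps of the occurrences in $u$ that involve $b$. Let $\mathrm{view}_b(u)$ be the last entry of this list, or $\varepsilon$ if it is empty. Both are invariant under $\sim$, and

$$u\sim\mathrm{view}_b(u)\,w\quad\text{for some $w$ that does not involve $b$.}\tag{1}$$

In particular, the view of a thread determines its local state, and the view of a lock determines whether it is free.

Let $u\sqcup v$ be $u$ followed by those occurrences of $v$ whose stamps do not occur in $u$. This operation is total and computable.

**Lemma 2 (Merging).** Let $u,v\in\mathit{Ex}$. Suppose that, for every node $b$, one of $\log_b(u)$ and $\log_b(v)$ is a prefix of the other. Then $u\sqcup v\in\mathit{Ex}$, and $\log_b(u\sqcup v)$ is the longer of the two logs.

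Both lemmas are proved in App. A.

### 4.3 Routing Permissions

We split each address $a$ of the initial heap into $n$ *tokens* $(a,t)$, one per thread, each worth permission $1/n$. A thread $t'$ *needs* $(a,t)$ if it is about to write $a$, or if $t'=t$ and it is about to read $a$. By race freedom, two distinct threads never need the same token at the same time.

**Lemma 3 (Routing).** For each token $r=(a,t)$ there is a map $\mathrm{loc}_r$ from $\mathit{Ex}$ to the nodes of $T$, arithmetical uniformly in $\iota$ and $r$, with the following properties.

- **(R1)** Either $\mathrm{loc}_r(ue)=\mathrm{loc}_r(u)$, or both nodes lie in $\mathrm{dom}(e)$.
- **(R2)** If a thread needs $r$ after $u$, then $\mathrm{loc}_r(u)$ is that thread.
- **(R3)** Let $p=\mathrm{view}_b(u)$. Then $\mathrm{loc}_r(u)=b$ if and only if $\mathrm{loc}_r(p)=b$. In that case, $a$ holds the same value after $u$ as after $p$.

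*Proof.* A set $X$ of nodes *claims* $r$ after $u$ if some thread in $X$ needs $r$ after an execution $uv$ in which $v$ involves only nodes of $X$. This property is monotone in $X$ and invariant under $\sim$. Lemma 1 gives two facts.

- **(C1)** Disjoint sets cannot both claim $r$ after $u$. Otherwise their continuations are independent, and running both leads to a state in which two threads need $r$.
- **(C2)** Suppose $X$ claims $r$ after $ue$, and $X$ either contains $\mathrm{dom}(e)$ or is disjoint from it. Then $X$ claims $r$ after $u$. In the first case, prepend $e$ to the continuation. In the second, commute $e$ to the end and drop it.

Call $b$ a *center* after $u$ if no component of $T-b$ claims $r$. We can find a center by starting anywhere and repeatedly moving to the neighbor in a claiming component. By (C1), this walk never crosses an edge in both directions, so it stops. We record how centers change.

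- **(C3)** If $b$ is a center after $u$ and $b\notin\mathrm{dom}(e)$, then $b$ is a center after $ue$. Indeed, the connected set $\mathrm{dom}(e)$ lies in one component of $T-b$, so (C2) applies to every component.
- **(C4)** If $b$ is a center after $u$ and $b\in\mathrm{dom}(e)$, then $\mathrm{dom}(e)$ contains a center after $ue$.

To prove (C4), start the walk for $ue$ at $b$. Suppose it moves from $c\in\mathrm{dom}(e)$ to $c'\notin\mathrm{dom}(e)$. The component $X$ of $T-c$ that contains $c'$ claims $r$ after $ue$. It is disjoint from $\mathrm{dom}(e)$, because that set is connected and contains $c$ but not $c'$. By (C2), $X$ claims $r$ after $u$. But $X$ is connected and avoids $b$, so it lies in a component of $T-b$. This contradicts the assumption that $b$ is a center after $u$.

Now fix an order on the nodes, and let $\mathrm{loc}_r(\varepsilon)$ be the least center after $\varepsilon$. Let $p$ be the stamp of the last event of $ue$. If $\mathrm{loc}_r(u)\in\mathrm{dom}(e)$ and $\mathrm{dom}(e)$ contains a center after $p$, let $\mathrm{loc}_r(ue)$ be the least such center. Otherwise let $\mathrm{loc}_r(ue)=\mathrm{loc}_r(u)$.

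This definition is arithmetical and satisfies (R1). Each occurrence acts on the location by a map that depends only on its stamp, sends its domain into itself, and fixes all other nodes. The maps of independent events commute, so $\mathrm{loc}_r$ is invariant under $\sim$.

We show by induction on length that $\mathrm{loc}_r(u)$ is always a center after $u$. Consider $ue$, and let $b=\mathrm{loc}_r(u)$. If $b\notin\mathrm{dom}(e)$, apply (C3). Otherwise, write the stamp of the last event as $p'e$. Then $u\sim p'w$ and $ue\sim p'ew$ for some $w$ independent of $e$. By (R1), $\mathrm{loc}_r(p')=b$, so $b$ is a center after $p'$ by induction. By (C4), $\mathrm{loc}_r(ue)$ is a center after $p'e$ that lies in $\mathrm{dom}(e)$. By (C3), it remains a center throughout $w$.

If a thread needs $r$, every set containing that thread claims $r$, so no other node is a center. This proves (R2). The equivalence in (R3) follows from (1) and (R1). Finally, if $r$ is at $b$, it stays there throughout the sequence $w$ in (1). By (R2), a write to $a$ in $w$ would be an event of the thread $b$, but $w$ does not involve $b$. ∎

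### 4.4 Constructing the Proof

*State Encoding.* A read-only ghost variable holds $\iota$. Each node $b$ keeps its log in a linked list of ghost cells, starting at a fixed address $\mathit{head}_b$. A list cell holds either `nil` or a pair of an entry and the next address. A further cell $v_b$ holds the view of $b$ and the address of the end of its list. The cell $v_{\mathcal G}$ holds an execution. Initially, $\mathit{head}_b$ holds `nil`, $v_b$ holds $(\varepsilon,\mathit{head}_b)$, $v_{\mathcal G}$ holds $\varepsilon$, and the model cells hold $F(\iota,\varepsilon)$.

Let $\mathit{List}_b(l,a)$ state that the heap has only ghost cells, and that by following cells with positive permission from $\mathit{head}_b$ one reads $l$ and arrives at address $a$. Define
$$\mathit{Know}(u)\ \triangleq\ \textstyle\bigwedge_b\exists a.\ \mathit{List}_b(\log_b(u),a).$$
Both assertions remain true when ghost cells are added or permissions are scaled down. They can therefore be duplicated.

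Let $\mathit{Tok}_b(p)$ be the separating conjunction, over all tokens $(a,t)$ located at $b$ after $p$, of permission $1/n$ to $a$ with its value after $p$. Define

$$
\begin{aligned}
\mathit{Node}_b(p)\ \triangleq\ {}&\iota\in P\ \land\ p\in\mathit{Ex}\ \land\ p=\mathrm{view}_b(p)\ \land{}\\
&\exists a.\ \bigl(\mathit{Know}(p)\land\mathit{List}_b(\log_b(p),a)\bigr)*a\mapsto\texttt{nil}*v_b\mapsto(p,a)*\mathit{Tok}_b(p).
\end{aligned}
$$

The next lemma shows that separately owned views always belong to a single execution.

**Lemma 4 (Consistency).** Let $\ell\in\mathit{Ex}$, and let $D$ be a set of nodes. Suppose a heap has separate parts that satisfy $\mathit{Know}(\ell)$ and $\mathit{Node}_b(p_b)$ for all $b\in D$. Let $u$ result from merging the $p_b$ into $\ell$ one by one. Then $u$ is an execution that extends $\ell$. For $b\in D$, we have $\log_b(u)=\log_b(p_b)$ and hence $\mathrm{view}_b(u)=p_b$. The sum of the $\mathit{Know}$ parts satisfies $\mathit{Know}(u)$.

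*Proof.* For each node $c$, the $c$-logs of $\ell$ and of all $p_b$ are prefixes of the list stored at $\mathit{head}_c$. So Lemma 2 applies, and each merge preserves this property. Every log of $u$ is one of the given logs, which yields $\mathit{Know}(u)$. For $b\in D$, the `nil` cell shows that the list of $b$ ends after $\log_b(p_b)$, so no other $b$-log is longer. ∎

*Invariants.* Let $I_b\triangleq\exists p.\ \mathit{Node}_b(p)$. An auxiliary ghost lock $g$ has the invariant $I_g$. A real lock $L$ has the invariant $\exists p.\ \mathit{Node}_L(p)\land(L\text{ is free after }p)$. The invariant of $\mathcal G$ is

$$\exists\ell.\ \iota\in P\land\ell\in\mathit{Ex}\land\Bigl(\mathit{Know}(\ell)*v_{\mathcal G}\mapsto\ell*\mathit{Model}(F(\iota,\ell))*\mathop{\circledast}_{t\in O}\mathit{Node}_{o_t}(\mathrm{view}_{o_t}(\ell))\Bigr),$$

where $\mathit{Model}(\sigma)$ is full ownership of the model cells with values $\sigma$. At control point $q$, thread $t$ has the assertion

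$$A_t(q)\ \triangleq\ \bigl(\exists p.\ \mathit{Node}_t(p)\land\mathit{At}_t(p,q)\bigr)*\mathop{\circledast}_{L\text{ held at }q}I_L.$$

Here $\mathit{At}_t(p,q)$ says that after $p$, thread $t$ is at $q$ and its program variables have their current values.

*Ghost Code.* For an event $e$ of thread $t$, let $D=\{t\}\cup\{o_{t'}\mid t'\in O\}$ if $e$ prints, and $D=\mathrm{dom}(e)$ otherwise. The update $U(e)$ does the following.

1. Read $(p_b,a_b)$ from $v_b$ for all $b\in D$. Read $\ell$ from $v_{\mathcal G}$ if $e$ prints, and let $\ell=\varepsilon$ otherwise.
2. Compute $u$ as in Lemma 4, and the stamp $p$ of the last event of $ue$.
3. For each $b\in\mathrm{dom}(e)$, allocate a cell $a'_b$ holding `nil`, and store $(p,a_b')$ at $a_b$ and at $v_b$.
4. If $e$ prints, store $ue$ in $v_{\mathcal G}$, and update the model cells other than `stdOut` to $F(\iota,ue)$.

A print and its update share one `Next` block. The updates for acquiring and releasing $L$ come first and last inside the critical region, within blocks for the ghost locks in $\mathrm{dom}(e)$. Every other update directly follows its statement or test outcome.

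*Proof of Theorem 2.* We show that each annotated edge from $q$ to $q'$ transforms $A_t(q)$ into $A_t(q')$. An acquisition additionally receives the lock invariant, and a release additionally returns it. We use (Ex) to name the witnesses of existential quantifiers.

*The program statement.* Let $p_t$ be the view in $A_t(q)$. If the edge accesses an address $a$, then $a$ is allocated, because $p_t$ is an execution and the task is valid. By (R2), $\mathit{Tok}_t(p_t)$ contains a share of $a$ for a read, and all of $a$ for a write. For a print, the invariant of $\mathcal G$ provides `stdOut`. So the axiom for the statement applies.

*The event is enabled.* When $U(e)$ starts, the thread has the resources of $\mathit{Node}_b(p_b)$ for all $b\in D$, changed only by the program statement. The lists are unaffected by that statement, so Lemma 4 gives an execution $u$ with these views. By (1), the local state of $t$ after $u$ is the one described by $A_t(q)$. For an acquisition, the lock invariant and (1) show that the lock is free after $u$. Hence $ue\in\mathit{Ex}$. By (R3), a read has obtained the value that $a$ holds after $u$. So the variables of $t$ now have their values after $ue$.

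*Permissions.* By (R3), the nodes of $\mathrm{dom}(e)$ contribute exactly the tokens located in $\mathrm{dom}(e)$ after $u$. By (R1), these are also the tokens located there after $ue$. They carry their values after $ue$, since a written address had all its tokens at $t$. Every node in $\mathrm{dom}(e)$ has the view $p$ in $ue$. By (R3) again, the tokens can be regrouped as the $\mathit{Tok}_b(p)$ for $b\in\mathrm{dom}(e)$.

*Knowledge.* Step 3 writes only fully owned cells. The overwritten list cells and the old $\mathit{Know}$ parts together satisfy $\mathit{Know}(ue)$, and hence $\mathit{Know}(p)$. They also satisfy $\mathit{List}_b(\log_b(p),a'_b)$ for $b\in\mathrm{dom}(e)$, and all the old $\mathit{List}$ assertions. We divide these permissions among the assertions that need them. This establishes $\mathit{Node}_b(p)$ for $b\in\mathrm{dom}(e)$ and preserves the assertions of the other nodes in $D$. By (1), $\mathit{At}_t(p,q')$ holds. After a release, the lock is free after $p$.

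*The model.* Suppose $e$ prints, and write $u=\ell w$. By Lemma 4, every leaf $o_{t'}$ has the same log in $u$ as in $\ell$, so $w$ contains no print. Thus `stdOut` now holds $\mathit{out}(ue)$, and the invariant of $\mathcal G$ holds with witness $ue$. The model moves from $F(\iota,\ell)$ to $F(\iota,u)$ by silent steps, and then to $F(\iota,ue)$ by one step. By saturation this is a single step, as `Next` requires.

Structural induction on $C_t$, with $A_t(q)$ as the invariant of a loop with head $q$, now derives $\{A_t(\text{entry})\}\,C_t^g\,\{A_t(\text{exit})\}$. The only free variable of the lock invariants is $\iota$, and $A_t$ mentions only $\iota$ and the variables of $t$. So the side conditions of parallel composition hold.

The precondition $P^g$ splits into all thread assertions and invariants, with every view equal to $\varepsilon$. The check for `Init` holds by Def. 1. At the end, all invariants are returned. Lemma 4, applied to all nodes, gives an execution $u$ in which every thread has terminated. By (R3), every token is present exactly once, with its value after $u$. Hence $Q*\mathit{ghost}$ holds. ∎

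### 4.5 Lower Bounds

A *run* is a finite interleaving of steps of the annotated threads, with ghost locks executed as ordinary locks. A *holder* is a thread, a real lock, a ghost lock, or one extra party that stands for the frame.

**Lemma 5 (Ownership).** Fix a proof for a loop-free program without prints, and an initial state in $P$. No thread aborts in any run. Moreover, we can assign to each run a decomposition of its final heap into one part per holder, such that extending the run by a step of $t$ changes only the part of $t$ and that of the lock, if any, which the step acquires or releases.

This follows from Fact 2; the proof is in App. B. In the tasks below, $P$ is a single state in which a cell $x$ holds 0, $Q$ contains all states, and the model permits everything. A set $K$ of threads and real locks *can win* after a run if the program can continue to the statement $[x]:=1$ and execute it, using only threads and locks in $K$.

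**Lemma 6 (Reach).** Suppose that after some run, $x$ holds 0, no ghost lock is open, and $K$ can win. Then every holder with a share of $x$ either belongs to $K$ or is a ghost lock for which some thread in $K$ has a block.

*Proof.* Follow the winning continuation in the annotated program, switching threads only outside ghost blocks. Ghost code terminates, finds the ghost locks free, and does not affect the program, so the write is executed. By Lemma 5, the part of any holder not mentioned in the claim stays unchanged. A share of $x$ in such a part would force $x$ still to hold 0. ∎

**Lemma 7 (Quorums).** For every cyclic block $Z$, there is a valid task all of whose proofs have width at least $k=\mathrm{tw}(H_Z)+1$.

*Proof.* Note that $k\ge2$. We first find connected vertex sets $K_1,\dots,K_m$ in $Z$, each containing a thread, such that

1. any two of them intersect;
2. no lock lies in all of them;
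3. no set of fewer than $k$ threads meets all of them.

Take the bramble of Fact 1 in $H_Z$, and add to each member all adjacent locks of $Z$. This gives properties 1 and 3. Suppose a lock $L$ lies in all the resulting sets. Then its neighbors in $Z$ meet every member of the bramble, so there are at least $k$ of them. In this case, use instead the sets $\{t,L\}$ for all neighbors $t$ of $L$ in $Z$, together with $Z-L$. The last set is connected because $Z$ is 2-connected. This family has all three properties.

*The program.* For each $i$, fix a walk $t_0,L_1,t_1,\dots,L_l,t_l$ that visits exactly the vertices of $K_i$. Each lock $L$ protects a cell $c_L$, initially `nil`. Thread $t$ chooses $i$ once, nondeterministically. It then goes through the positions $j$ of walk $i$ with $t_j=t$, in increasing order:

- If $j>0$, it reads $c_{L_j}$ under $L_j$, and gives up unless the value is $(i,j)$.
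- If $j<l$, it reads $c_{L_{j+1}}$ under $L_{j+1}$. If the value is `nil` or has first component $i$, it writes $(i,j+1)$ in the same critical region. Otherwise it gives up.
- If $j=l$, it executes $[x]:=1$.

A thread terminates if it gives up or chooses an index outside $1,\dots,m$.

*Validity.* Only $x$ could be subject to a race. The first component of $c_L$ never changes once it is set. Suppose a thread with choice $i$ reaches the write. The value $(i,j)$ is written only at position $j-1$ of walk $i$. So by backward induction along the walk, every thread in $K_i$ has chosen $i$ and every lock in $K_i$ is marked with $i$. By property 1, this happens for at most one $i$. Only the last thread of that walk accesses $x$, so the task is valid.

*Width.* Initially, every $K_i$ can win by following its walk in order. Some holder $b$ has a share of $x$ after the empty run. Apply Lemma 6 to every $K_i$. The holder $b$ is not the frame. It is not a real lock by property 2, and not a thread by property 3. So it is a ghost lock, and the threads that open it meet every $K_i$. By property 3, there are at least $k$ of them. ∎

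**Lemma 8 (Moving Votes).** For every cyclic block $Z$, there is a valid task such that every flat proof has a ghost lock that is opened by all threads of $Z$.

*Proof.* Take an open ear decomposition of $Z$ [6], and omit the ears that are single edges. This leaves a 2-connected spanning subgraph with a vertex $y_2$ of degree two: take an inner vertex of the last ear, or any vertex if only the initial cycle remains. Let $y_1$ and $y_3$ be its neighbors. In a 2-connected graph, any vertex and any edge lie on a common cycle. Hence every vertex of $Z$ lies on a cycle through the path $y_1y_2y_3$.

*The program.* There are three votes, initially one at each $y_i$. A thread counts its votes in a variable, and a lock counts its votes in a cell that it protects. Each thread of $Z$ runs $5|Z|$ rounds, written out without a loop. In a round, it nondeterministically chooses one of its locks and a direction. Under that lock, it moves one vote between itself and the lock, if one is available. It decrements the source before it increments the target. If it then has at least two votes, it executes $[x]:=1$. The counters are nonnegative and sum to at most three, so the task is valid.

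Suppose two distinct vertices of a path in $Z$ carry votes, the path's threads are between rounds, and its locks are free. Then the path can win, by moving both votes to a thread on the segment between them, ends included. The number of rounds suffices for all runs considered below.

*The initial owner.* Fix a flat proof. Deleting any vertex from a cycle through $y_1y_2y_3$ leaves a path with at least two votes. So for each thread or real lock, some set that avoids it can win initially. By Lemma 6, some ghost lock $g$ initially owns a share of $x$.

*Rotation.* Let $t^*\in V_Z$, and take a cycle through $t^*$ and $y_1y_2y_3$. It has at least four vertices. Advance the front, middle, and rear vote along the cycle in turn, each to an empty vertex, until the votes are consecutive and $t^*$ has the middle one. Run the annotated program accordingly, switching threads only outside ghost blocks. No thread ever has two votes, so $x$ stays 0.

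Consider a move between a thread $t$ and a lock $L$. Throughout this move, the other two votes lie on the path obtained by deleting $t$ and $L$ from the cycle. That path can win. By Lemma 6, $t$ owns no share of $x$ at the start or at the end of any ghost block that it executes during the move. The proof is flat, so a block for $g$ changes only the parts of $t$ and $g$. All shares of $x$ sum to one, so such a block preserves the share of $g$. No other step changes the part of $g$.

After the rotation, $g$ therefore still owns a share of $x$. Now $t^*$ and one adjacent lock can win. By Lemma 6, $t^*$ has a block for $g$. Since $g$ was chosen before $t^*$, the claim follows. ∎

### 4.6 Optimality

*Proof of Theorem 1.* A program in which each thread in $O$ prints once needs width $|O|$, because all these threads open $\mathcal G$. Lemmas 7 and 8 give the remaining lower bounds.

For the upper bounds, choose a tree decomposition of each $H_Z$, and make each bag a ghost lock. Attach each thread of $Z$ to a bag that contains it. Attach each lock of $Z$ to a bag that contains all its neighbors in $Z$; such a bag exists because they form a clique. Replace the edges of each cyclic block by this tree, and keep all bridges. The result is a forest, because blocks and cut vertices form a forest. Connect its components into a tree arbitrarily, and add the leaves $o_t$.

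If the edge between $t$ and $L$ is a bridge, the two remain adjacent. Otherwise, the inner nodes of their path are bags of one decomposition. The first and the last of these bags contain $t$, so all of them do. We thus have a layout in which a ghost lock is opened only by members of its bag, and Theorem 2 applies. Optimal decompositions give (a). The decompositions with the single bag $V_Z$ put at most one ghost lock on each path, which gives (b). ∎

**Corollary 1 (One Ghost Lock).** Suppose that $\mathcal G$ is the only ghost lock, as in [2], and that only the threads in a set $S$ may open it. Every valid task has a proof if and only if $S$ contains $O$ and every thread that lies on a cycle of the lock graph.

*Proof.* For sufficiency, take the flat proof above. Add the auxiliary invariants to that of $\mathcal G$ by separating conjunction, and turn their blocks into `Next` blocks. These leave the model unchanged, and $\mathit{Next}$ is reflexive. For necessity, printing threads must open $\mathcal G$, and Lemma 8 applies because a proof with one ghost lock is flat. ∎

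## 5 Evaluation

The table evaluates Theorem 1 on common architectures with $O=\emptyset$, $n\ge3$, and $m\ge2$. Unless stated otherwise, each pair of neighboring threads shares its own lock. The last row uses the linear treewidth of bounded-degree expanders [7].

| Architecture | Optimal width | Optimal flat width |
|---|---|---|
| Ring of $n$ threads | $3$ | $n$ |
| Ring plus a coordinator thread adjacent to all | $4$ | $n+1$ |
| Ring plus one lock shared by all | $n$ | $n$ |
| $m\times m$ grid | $m+1$ | $m^2$ |
| 3-regular expander on $n$ threads | $\Theta(n)$ | $\Theta(n)$ |

*Discussion.* The first row shows that the ability to open several invariants together can reduce the width by an unbounded factor. The last row shows that sparse synchronization does not guarantee a local proof. Refinement adds no sharing beyond what printing already forces, because the model lock is needed only around print statements.

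These bounds are worst cases over the programs of an architecture. They measure sharing, not proof size or the cost of automation. Our construction records unbounded histories, and even a narrow invariant may mention the past of distant threads. The lower bounds concern the logic of Secs. 3 and 4.1. They make no claim about prophecy variables or other permission models.

## 6 Related Work

Bílý, Matheja, and Müller [2] introduce the methodology and prove it sound. Its Rust version [3] adds guards and liveness, and ReFlex [17] also keeps its ghost state in a shared atomic invariant. Our results concern safety. They show which threads need such an invariant and how far it can be split.

Owicki [15] uses history variables to prove relative completeness for parallel programs without a heap, where no ownership has to move. Completeness has recently been established for Iris-based program logics [10] and for logical atomicity [23], the latter with the help of prophecy variables. These works treat much richer languages than ours, but they do not bound the number of threads that share an invariant. Hayman and Winskel [8] show that CSL is incomplete because threads can synchronize through the reuse of addresses. This is why we exclude allocation and disposal. Our hard programs use neither.

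Hoenicke, Majumdar, and Podelski [9] classify proofs by the number of thread states that an assertion may relate. That hierarchy concerns proofs without auxiliary state, whereas our lower bounds allow any amount of it. Recent work [19] extracts compact Owicki–Gries proofs with ghost variables from interleaving proofs.

Several of our ingredients are borrowed. Causal views come from trace theory and asynchronous automata [5, 24]. Append-only ghost logs and the simultaneous opening of invariants are common in Iris [11], and escrows come from GPS [21]. Splitting a cell into tokens that a writer must collect follows token coherence [13]. Our routing resembles Raymond's tree algorithm for mutual exclusion [16], except that a proof cannot send requests or wait, so it must anticipate every possible request. The hard programs adapt the quorums of Maekawa [12] and the majority voting of Thomas [20].

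## 7 Conclusion

For race-free programs with fixed threads and locks and no allocation, ghost locks make CSL relatively complete for safety, for partial correctness, and for refinement of saturated models by computable forward simulations. Apart from printing, the number of threads that must share a ghost lock is given exactly by treewidth if ghost locks can be nested, and by block size if they cannot. Extending these results to dynamic threads and to liveness remains open.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Closure under prefixes is immediate. Independent events $e$ and $f$ belong to different threads and do not operate on the same lock. Whether $f$ is enabled depends only on the local state of its thread, the status of its lock, and the domain of the heap. The event $e$ changes none of these. Hence, if $ue\in\mathit{Ex}$, then $uf\in\mathit{Ex}$ if and only if $uef\in\mathit{Ex}$.

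If both events are enabled after $u$, they do not race, because the task is valid. So $uef$ and $ufe$ reach the same state, apart from the output. Programs never read the output, which gives closure under $\sim$.

For the last claim, first let $v$ be a single event $e$, and write $w=f_1\dots f_m$. By induction on $i$, the event $e$ is enabled after $uf_1\dots f_i$. Hence $uew\sim uwe\in\mathit{Ex}$. The general case follows by induction on the length of $v$. ∎

*Proof of Lemma 2.* A stamp determines its last event and the stamps of all occurrences below that event. Distinct occurrences in one sequence have distinct stamps, since a stamp also determines the position of its last event within its thread.

Call an occurrence in $u$ or $v$ *common* if its stamp occurs in both. The common occurrences are downward closed in each sequence, and matching equal stamps is an isomorphism of their labelled causal orders. Hence $u\sim cu'$ and $v\sim cw$ for one sequence $c$, where $u'$ and $w$ consist of the remaining occurrences. By definition, $u\sqcup v=uw$.

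Suppose both $u'$ and $w$ involve a node $b$. Then $\log_b(u)$ and $\log_b(v)$ both properly extend $\log_b(c)$. Their next entries agree by assumption, so the corresponding occurrences are common, a contradiction. Thus $u'$ and $w$ are independent, and Lemma 1 gives $uw\sim cu'w\in\mathit{Ex}$.

Finally, $uw\sim vu'$. So $\log_b(uw)$ equals $\log_b(u)$ if $w$ does not involve $b$, and $\log_b(v)$ otherwise. In each case it is the longer of the two logs. ∎

## B Proof of Lemma 5

The rules for `Init` and `Next` only add obligations to those for `lock` and `with`. We may therefore read the proof as a CSL derivation in which all ghost locks are ordinary locks.

**Claim.** Let $C$ be a sub-command of the annotated program that consists of whole threads, possibly under lock declarations. Suppose $\Gamma\vdash\{R\}\,C\,\{R'\}$ and $s,h\models R$. Then there are sets $J_L$, equal to those given by $\Gamma$ and $s$ for the locks in $\Gamma$, and a decomposition of $h$ into

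- a frame;
- a part $h_L\in J_L$ for each lock $L$ declared in $C$;
- a part $h_t$ for each thread $t$ of $C$, such that $(C_t^g,s,h_t)$ is $m$-safe for all $m$.

*Proof.* We use induction on the derivation. If $C$ is a single thread, apply Fact 2. Otherwise, consider the last rule.

- The rule for `lock` splits off the part of the declared lock and determines its set $J_L$.
- The parallel rule splits $h$ between its premises. No locks are declared inside a parallel composition, so both premises use the same sets $J_L$.
- The frame rule adds a part to the frame.
- For consequence, conjunction, and disjunction, pass to a premise whose precondition holds.
- Rule (Ex) changes $s$ only at a variable that is not free in $C$ or $\Gamma$. This affects neither the sets given by $\Gamma$ nor safety. ∎

Apply the claim to the whole program. This gives the decomposition for the empty run. The annotated program is loop-free, so its runs have length less than some $M$.

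We define the decomposition by recursion on the run. After $i$ steps, we maintain that every thread is $(M-i)$-safe with its part, every free lock $L$ has a part in $J_L$, and every held lock has the empty part. For a step of $t$, let $h_S$ be the part of the lock that it acquires, if any. Let $h_F$ be the sum of all parts other than $h_S$ and the part of $t$. Safety shows that the step does not abort. It also provides new parts for $t$ and for any released lock, and leaves $h_F$ unchanged.

The other threads remain safe. By the side condition of the parallel rule, $t$ modifies none of their variables, and $(m+1)$-safety implies $m$-safety. ∎
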